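\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How many replicates are needed to test Poissonity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poissonity is tested from $n$ independent samples of $r$ counts each. Under the null hypothesis every sample is Poisson, with its own unknown mean not exceeding a given $M$. Under the alternative the $n$ distributions are arbitrary, and their average total variation distance from the Poisson family is at least $\eps$. The smallest detectable $\eps$ is determined for every $r$, up to constants depending only on $M$. It has order $1$ for $r\le2$, order $\log\log n/\log n$ for $r=3$, and order $n^{-1/4}r^{-1/2}$ for $r\ge4$. Thus triplicates allow a consistent omnibus test, but $\exp\{\Theta(\eps^{-1}\log\eps^{-1})\}$ of them are required, against $\Theta(\eps^{-4})$ quadruplicates. The optimal test for triplicates is obtained by locating the zeros of a probability generating function, and the matching lower bound comes from an identity between tensor cubes of non-negative polynomials.
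\end{abstract}

\noindent{\bf Keywords:} exchangeability, many small samples, minimax separation rate, Poissonity, probability generating function.

\section{Introduction}

Counts are routinely modelled as Poisson, and a check of this model is most useful when it needs neither a large sample nor a guess about how the model fails. Meintanis and Nikitin (2008) considered the class $\Delta$ of distributions whose probability generating function (p.g.f.) $\Psi$ and mean $\mu$ are such that $D(t,\mu)=\Psi'(t)-\mu\Psi(t)$ keeps one sign on $[0,1]$. Di Noia et al.\ (2021) showed that a single signed discrepancy, $e^{-\mu}-P(X=0)$, yields an asymptotically normal test which is consistent against $\Delta$. Such guarantees concern one large sample. Experiments often provide instead many donors, doses or genes, each with its own mean and only two, three or four replicates. The discrepancies of different samples may then cancel, even if all the distributions belong to $\Delta$.

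Testing Poissonity from many small samples was studied by Volodin (1965) against P\'olya alternatives, and Jim\'enez-Gamero and de U\~na-\'Alvarez (2024) proposed a test for a growing number of populations. Whether cancellation can be avoided altogether is related to the identifiability of mixtures. Vandermeulen and Scott (2019) proved that a finite mixture of linearly independent distributions is determined, among all finite mixtures, by groups of four observations, and in general not by groups of three. Newman (2026a) showed that an infinite exchangeable sequence is Gaussian if four coordinates are jointly Gaussian, and Zheng and Zhou (2026) reduced four to two. Newman (2026b) studies such thresholds for further families, including Gaussian scale mixtures. These uniqueness statements do not say how many groups a test needs.

In this paper the minimax separation rate is found for every number of replicates, when the Poisson means are bounded and no restriction is placed on the alternatives. The main contribution concerns three replicates. The usual way of preventing cancellation is to multiply two independent estimates of a discrepancy, and this takes four observations. Nevertheless, three observations turn out to be enough, at the exact rate $\log\log n/\log n$. The same arguments give the exact order of stability of a three-coordinate version of the characterization of mixed Poisson sequences by Freedman (1962). No priority is claimed for the underlying qualitative uniqueness, which is close to the results just quoted. The cases $r\ne3$ rely on standard techniques and complete the picture.

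\section{The hypothesis system}

Let $P_1,\dots,P_n$ be distributions on $\{0,1,\dots\}$ and let $X_{ij}\sim P_i$, for $i\le n$ and $j\le r$, be independent random variables. Denote by $\Pi_\mu$ the Poisson distribution with mean $\mu$, and put
\[
d(P)=\inf_{\mu\ge0}d_{TV}(P,\Pi_\mu),\qquad \bar d=\frac1n\sum_{i=1}^n d(P_i).
\]
For a given $M>0$, the hypothesis system is
\[
H_0:\ P_i=\Pi_{\mu_i}\text{ with }\mu_i\le M\text{ for every }i,\qquad H_1:\ \bar d\ge\eps .
\]
Let $\eps^*_{n,r}$ be the infimum of the values $\eps$ for which some test, possibly randomized, has maximal type I and type II error probabilities adding up to at most $1/3$. As $H_1$ is empty for $\eps>1$, we have $\eps^*_{n,r}\le1$.

Throughout, $c$ and $C$ are positive constants which may change from line to line and depend at most on $M$. The notation $a\asymp b$ means $cb\le a\le Cb$.

\begin{theorem}\label{main}
For every $M>0$ and $n\ge16$,
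\[
\eps^*_{n,r}\asymp
\begin{cases}
1, & r=1,2,\\[2pt]
\dfrac{\log\log n}{\log n}, & r=3,\\[8pt]
n^{-1/4}r^{-1/2}, & r\ge4.
\end{cases}
\]
\end{theorem}

The upper bounds are Propositions \ref{up3} and \ref{up4}, and the lower bounds are Propositions \ref{loweasy} and \ref{low3}. For $r=3$ it is enough to consider large $n$, since bounded $n$ is covered by $\eps^*_{n,3}\le1$ and Proposition \ref{loweasy}. Writing $p_k=P(\{k\})$, we shall repeatedly use
\begin{equation}\label{gamma}
|2p_0p_2-p_1^2|\le6\,d(P),
\end{equation}
which holds because the left side vanishes for Poisson distributions.

\section{Characterization of the Poisson distribution by three observations}

If $g(z)=\Psi(1+z)$ and $P$ is Poisson, then $g(-u)^2g(2u)=1$ and $|g(iu)|^2=1$ for $u\ge0$. For any finitely supported $P$ both expressions are non-negative, and they can be estimated without bias from three observations. It will be shown that upper bounds on them keep the zeros of $g$ far from the origin.

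The tool is a weight in the spirit of Carleman's formula (Levin, 1996). Let $\alpha=7/3$, $q(z)=(1+z)^2(1-2z)=1-3z^2-2z^3$, and
\[
m(u)=\int_1^\infty\frac{4t^2u}{\pi(t^4+u^4)}\,\alpha t^{-1-\alpha}\,dt,\qquad u>0 .
\]
This is a positive continuous probability density with $m(u)\le C\min(1,u^{-3})$. For complex $\zeta\ne0$ define
\[
W(\zeta)=\int_0^\infty\Big\{\tfrac12\log|q(u/\zeta)|+\tfrac14\log|q(iu/\zeta)\,q(-iu/\zeta)|\Big\}m(u)\,du .
\]

\begin{lemma}\label{weight}
For every $\zeta\neq0$, $W(\zeta)\ge c\min(1,|\zeta|^{-3})$ and $W(\zeta)\ge3\log(1/|\zeta|)-C$.
\end{lemma}

\begin{proof}
By the bound on $m$, the logarithmic potential $W(\zeta)+3\log|\zeta|$ extends continuously to the whole plane, and $W\to0$ at infinity. Moreover, $W$ is harmonic in each open quadrant.

Let $\zeta$ lie on a coordinate axis. Then $q(\cdot/\zeta)$ has no zeros in the open quadrants. The harmonic measure of a quadrant at the point of modulus $t$ on its bisector has density $2t^2u/\{\pi(t^4+u^4)\}$ on each side. The Poisson formula therefore gives
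\[
W(\zeta)=\int_1^\infty\tfrac12\log|q(te^{i\pi/4}/\zeta)\,q(te^{-i\pi/4}/\zeta)|\,\alpha t^{-1-\alpha}dt
=\alpha|\zeta|^{-\alpha}\int_{1/|\zeta|}^\infty k(s)s^{-1-\alpha}ds .
\]
Here $k=k_+$ for $\zeta>0$, $k=k_-$ for $\zeta<0$, and $k=(k_++k_-)/2$ for imaginary $\zeta$, where
\[
k_\pm(s)=\tfrac12\log\big\{1+s^3(4s^3\pm6\sqrt2s^2+9s\pm2\sqrt2)\big\}.
\]
Both $k_+$ and $k_++k_-=\frac12\log\{(1+s^4)^2(1+16s^4)\}$ are positive. The cubic $4s^3-6\sqrt2s^2+9s-2\sqrt2$ is increasing, so $k_-$ changes sign once, from negative to positive.

For $0<a<1$ and $|\phi|<\pi$, the classical formula
$\int_0^\infty\log|1+se^{i\phi}|\,s^{-1-a}ds=\pi\cos(a\phi)/(a\sin\pi a)$ yields
\[
\int_0^\infty k_-(s)s^{-1-a}ds=\frac{\pi\{2\cos(3\pi a/4)+2^a\cos(\pi a/4)\}}{a\sin\pi a}.
\]
By analytic continuation this holds for $0<a<3$. At $a=7/3$ the value is positive, since $\sqrt2-2^{7/3}\sin(\pi/12)>0.1$. Thus, in all three cases, $\int_b^\infty k(s)s^{-1-\alpha}ds$ is continuous and positive for $b\ge0$. As $W\to\infty$ at the origin, $W(\zeta)\ge c\min(1,|\zeta|^{-\alpha})$ on the axes.

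By the minimum principle $W\ge0$ everywhere. Seen from a point $\zeta$ in an open quadrant, the boundary points of modulus at most $2|\zeta|$ have harmonic measure at least $1/2$. The lower bound therefore extends to all $\zeta$, which proves the first claim. The second follows from the continuity of $W(\zeta)+3\log|\zeta|$ for $|\zeta|\le1$, and from $W\ge0$ otherwise.
\end{proof}

Given an integer $N$, put $T=\sqrt N$ and $R=N/(50M)$, and define
\begin{gather*}
\psi(z)=\sum_{k=0}^Np_k(1+z)^k,\qquad
A(u)=\psi(-Tu)^2\psi(2Tu)+|\psi(iTu)|^2+|\psi(2iTu)|^2,\\
K_N(P)=1+N\,P(X>N)+e^{-MR}\psi(R)+\int_0^{R/T}A(u)m(u)\,du .
\end{gather*}
Every term is non-negative. In each product, replace the $j$-th factor $\psi(z)$ by $(1+z)^{X_j}I(X_j\le N)$, using $|\psi(iv)|^2=\psi(iv)\psi(-iv)$. Replace $P(X>N)$ by $I(X_1>N)$ and take real parts. This gives an explicit kernel $h_N$ such that, for $X_1,X_2,X_3$ independent with distribution $P$ and for large $N$,
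\begin{equation}\label{kernel}
\E[h_N(X_1,X_2,X_3)]=K_N(P),\qquad |h_N|\le N^{4N}.
\end{equation}

\begin{proposition}\label{char}
Let $N$ be large enough, depending only on $M$. Then $K_N(\Pi_\mu)\le15$ for $\mu\le M$, and every count distribution $P$ satisfies
\[
d(P)\le\frac{C\,K_N(P)}{N}.
\]
\end{proposition}

\begin{proof}
Let $P=\Pi_\mu$ with $\mu\le M$. For $|z|\le2R$,
\[
|\psi(z)-e^{\mu z}|\le\sum_{k>N}(3eMR/k)^k\le e^{-N}.
\]
Moreover $0\le\psi(v)\le e^{\mu v}$ for $v\ge0$. Hence, for $0\le v\le R$, we have $\psi(-v)^2\psi(2v)\le(1+e^{\mu v-N})^2\le4$. It follows that $A\le12$ on $[0,R/T]$, while each of the other three terms of $K_N$ is at most $1$.

Now let $P$ be arbitrary, and write $K=K_N(P)$ and $L=1+\log K$. We may assume $K\le N/2$, so that $\psi(0)\ge1/2$. Put
\[
g(z)=\frac{\psi(Tz)}{\psi(0)}=\prod_j(1-z/\zeta_j),\qquad F(z)=g(-z)^2g(2z)=\prod_jq(z/\zeta_j).
\]
Since $F$ has real coefficients,
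\[
\sum_jW(\zeta_j)=\tfrac12\int_0^\infty\log|F(u)F(iu)|\,m(u)\,du .
\]
For $u\le R/T$,
\begin{equation}\label{FA}
|F(u)|\le8A(u),\qquad|F(iu)|\le8A(u)^{3/2}.
\end{equation}
By Jensen's inequality for $\log(1+A)$, this range contributes at most $\frac54\log K+C$. For $u>R/T$ and $|z|\le2u$, the non-negativity of the $p_k$ gives
$|g(z)|\le2\psi(R)(2Tu/R)^N\le2Ke^{MR}(2Tu/R)^N$. This range thus contributes at most
\[
CN\int_{R/T}^\infty\{1+\log(Tu/R)\}u^{-3}du\le CNT^2/R^2\le C .
\]
Hence $\sum_jW(\zeta_j)\le\frac54\log K+C$, and Lemma \ref{weight} gives
\begin{equation}\label{zeros}
\sum_j\min(1,|\zeta_j|^{-3})\le CL,\qquad|\zeta_j|\ge cK^{-5/12}\quad\text{for all }j.
\end{equation}

Next, consider the real number $\kappa=\sum_{|\zeta_j|>4}\zeta_j^{-2}$. For $|z|\le1$ and $|\zeta|>4$,
\[
\log|q(z/\zeta)|=-3\,{\rm Re}(z^2/\zeta^2)+O(|\zeta|^{-3}).
\]
At most $CL$ zeros have modulus at most $4$, and $\int_{1/2}^1\log|q(\beta u)|\,du$ is bounded below uniformly in complex $\beta$. Consequently
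\[
\int_{1/2}^1\log|F(u)|\,du\ge-\tfrac78\kappa-CL,\qquad\int_{1/2}^1\log|F(iu)|\,du\ge\tfrac78\kappa-CL .
\]
Both integrals are at most $CL$ by \eqref{FA}, because $m\ge c$ on $[1/2,1]$ and $R/T\ge1$. Thus $|\kappa|\le CL$, and \eqref{zeros} yields
\[
\Big|\sum_j\zeta_j^{-2}\Big|\le CLK^{5/6},\qquad\sum_j|\zeta_j|^{-3}\le CLK^{5/4}.
\]

The p.g.f.\ of $P'=P(\cdot\mid X\le N)$ is $g((t-1)/T)$. Since $K^{5/12}\le N^{5/12}=o(T)$, every zero satisfies $|\zeta_j|\ge6/T$. For complex $|t|\le2$ we can therefore expand the logarithm and write $g((t-1)/T)=e^{\mu(t-1)}e^{\rho(t)}$, where $\mu$ is the mean of $P'$ and
\[
|\rho(t)|\le CL\Big(\frac{K^{5/6}}{T^2}+\frac{K^{5/4}}{T^3}\Big)\le\frac{CLK^{5/6}}N\le\frac{CK}N .
\]
By Cauchy's estimates, the moduli of the Taylor coefficients of $\rho$ at $0$ add up to at most $CK/N$. This norm is submultiplicative and equals $1$ for $e^{\mu(t-1)}$. Hence $d_{TV}(P',\Pi_\mu)\le e^{CK/N}-1\le CK/N$. Finally, $d_{TV}(P,P')=P(X>N)\le K/N$.
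\end{proof}

\section{The test statistics}

For triplicates, the test is an immediate consequence of Proposition \ref{char}.

\begin{proposition}\label{up3}
Let $r=3$ and $N=\lfloor\log n/(20\log\log n)\rfloor$. Reject $H_0$ when
\[
\frac1n\sum_{i=1}^nh_N(X_{i1},X_{i2},X_{i3})>16 .
\]
If $\eps\ge C\log\log n/\log n$, both maximal error probabilities tend to $0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{kernel}, $|h_N|\le n^{1/5}$, so the statistic has variance at most $n^{-3/5}$. Its mean is at most $15$ under $H_0$ and at least $cN\eps\ge17$ under $H_1$. Chebyshev's inequality concludes the proof.
\end{proof}

With four replicates it is possible to square the coefficients $D_k=(k+1)p_{k+1}-\mu p_k$ of $D(t,\mu)$. Related one-sample statistics were considered by Baringhaus and Henze (1992) and Betsch et al.\ (2022).

Equip sequences with the inner product $\langle a,b\rangle=\sum_k(k+1)^2a_kb_k$ and its norm $|\cdot|$. For any set $S$ and $\mu>0$, the Stein--Chen equation $\mu f(k+1)-kf(k)=I(k\in S)-\Pi_\mu(S)$ has a solution with $\sup_k|f(k)|\le1$ (Barbour et al., 1992, Lemma 1.1.1). Taking expectations gives, for any $P$ with finite mean,
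\begin{equation}\label{stein}
d(P)^2\le\Big(\sum_k|D_k|\Big)^2\le2|D|^2,\qquad D=(D_k)_{k\ge0}.
\end{equation}
The sequence $\xi(x,y)$ with entries $xI(k=x-1)-yI(k=x)$ satisfies $\E[\xi(X_1,X_2)]=D$ and $|\xi(x,y)|\le x^2+y(x+1)$. Let $s=\lfloor r/4\rfloor$ and form $2s$ disjoint pairs in the $i$-th sample. Let $\bar\xi_i$ and $\bar\xi_i'$ be the averages of $\xi$ over the first $s$ and the last $s$ pairs, and put $U_i=\langle\bar\xi_i,\bar\xi_i'\rangle$.

\begin{proposition}\label{up4}
For $r\ge4$ and $n\ge1$, $\eps^*_{n,r}\le Cn^{-1/4}r^{-1/2}$.
\end{proposition}

\begin{proof}
Suppose first that $n^{-1}\sum_i\E[X_{i1}^8]\le a$. Let $v_i=\E[|\xi(X_{i1},X_{i2})|^2]$, and let $\delta_i=\E[U_i]$, which is the value of $|D|^2$ for $P_i$. Then $\E[U_i^2]\le(\delta_i+v_i/s)^2$ and $\max_iv_i^2\le\sum_iv_i^2\le Can$. With $\tau=\sqrt n/s$ and $\Sigma=\sum_i\delta_i$, these bounds and \eqref{stein} give
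\begin{equation}\label{var}
\Sigma\ge n\bar d^{\,2}/2,\qquad\Var\Big[\sum_iU_i\Big]\le C(\sqrt a\,\tau\Sigma+a\tau^2).
\end{equation}
Reject $H_0$ if $\sum_{i,j}X_{ij}^8\ge a_1nr$ or $\sum_iU_i>a_2\tau$. Under $H_0$ we have $\Sigma=0$, so the type I error is at most $1/6$ for suitable $a_1,a_2\ge1$ depending on $M$.

Under $H_1$, let $t=\lceil(a_1nr)^{1/8}\rceil$. Replacing every $X_{ij}$ by $X'_{ij}=\min(X_{ij},t)$ does not change the decision. Let $a$ be the average eighth moment of the truncated variables. Then $\sum_{i,j}(X'_{ij})^8$ has mean $anr$ and variance at most $t^8anr\le2^8a_1a(nr)^2$. If $a$ exceeds a large constant $a_3$, the first criterion rejects with probability at least $5/6$.

If $a\le a_3$, truncation changes $\bar d$ by at most $a/t^8\le a_3/(nr)$. Take $\eps=a_4n^{-1/4}r^{-1/2}$ with $a_4$ large. The truncated distributions then have $\bar d\ge\eps/2$, and so $\Sigma\ge a_4^2\tau/64$. By \eqref{var}, the second criterion rejects with probability at least $5/6$.
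\end{proof}

Under moment conditions, this test has a simple studentized version.

\begin{corollary}\label{normal}
Fix $r\ge4$ and let $Z_n=\sum_iU_i/(\sum_iU_i^2)^{1/2}$. Under $H_0$, if the means are bounded away from $0$, then $Z_n$ converges in distribution to the standard normal law. If $n^{-1}\sum_i\E[X_{i1}^8]$ is bounded and $n^{1/4}\bar d\to\infty$, then $Z_n\to\infty$ in probability.
\end{corollary}

\begin{proof}
Under $H_0$ the $U_i$ are independent and centred, with bounded fourth moments. Their variances are at least $s^{-2}\Var[\xi_0(X_{i1},X_{i2})]^2$, which is bounded away from $0$. Lyapunov's theorem and the law of large numbers give the first claim. In the second case $n^{-1/2}\sum_iU_i\to\infty$ in probability by \eqref{var}, whereas $\sum_i\E[U_i^2]\le\sum_iv_i^2=O(n)$.
\end{proof}

\section{Behaviour under least favourable alternatives}

The lower bounds are obtained by drawing $P_1,\dots,P_n$ independently from suitable priors.

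\begin{proposition}\label{loweasy}
For all $n$ and $r$, $\eps^*_{n,r}\ge cn^{-1/4}r^{-1/2}$. For $r\le2$, $\eps^*_{n,r}\ge c$, even if every $P_i$ is known to belong to $\Delta$.
\end{proposition}

\begin{proof}
The first claim follows from the chi-square method (Ingster and Suslina, 2003). Perturb $\Pi_M$ by adding $\pm\theta$ to $p_2$ and $\mp\theta$ to $p_3$, with independent uniform signs in the $n$ samples. By \eqref{gamma}, $\bar d\ge c\theta$. Let $\beta=1/\Pi_M(\{2\})+1/\Pi_M(\{3\})$. For $\theta=cn^{-1/4}r^{-1/2}$ with $c$ small, the likelihood ratio has second moment
\[
\big\{\tfrac12(1+\beta\theta^2)^r+\tfrac12(1-\beta\theta^2)^r\big\}^n\le\exp(nr^2\beta^2\theta^4/2)\le2 .
\]
The two errors therefore add up to at least $1/2$.

For the second claim, take $x=2^j$ and $y=2^k$ in
\begin{equation}\label{two}
1+xy=\tfrac12(x+1)(y+1)+\tfrac12(x-1)(y-1),
\end{equation}
and multiply by $\mu^{j+k}/(j!\,k!)$, where $\mu=M/2$. After normalization, a mixture of $\Pi_\mu^{\otimes2}$ and $\Pi_{2\mu}^{\otimes2}$ equals a mixture of $P_+^{\otimes2}$ and $P_-^{\otimes2}$, with $P_\pm(\{k\})\propto(2^k\pm1)\mu^k/k!$. The two priors thus produce the same data, while $d(P_\pm)\ge c$ by \eqref{gamma}. The p.g.f.s of $P_\pm$ are proportional to $e^{2\mu t}\pm e^{\mu t}$. Their logarithmic derivatives are monotone on $(0,1]$, so $P_\pm\in\Delta$.
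\end{proof}

For triplicates an analogue of \eqref{two} in three variables is needed. It must contain a factor which varies on the scale $1/\ell$, while all degrees remain of order $\ell^2$. The first step is a cut-off polynomial, built from a fast decreasing polynomial of the kind studied by Ivanov and Totik (1990). In the next three lemmas the constants are absolute.

\begin{lemma}\label{cutoff}
For every integer $\ell\ge1$ there is a real polynomial $\chi_0$ of degree at most $C\ell^2$ such that $z^\ell$ divides $\chi_0-1$, the moduli of the coefficients of $\chi_0$ add up to at most $3$, and $|\chi_0(z)|\le Cz^{-\ell}$ for $1\le z\le e$.
\end{lemma}

\begin{proof}
Let $k=b\ell^2$, where $b$ is a large absolute integer, and let $k_j=\lceil k/j^2\rceil$. The product
\[
\prod_{1\le j\le\sqrt k}\Big(\frac{\sin k_j\phi}{k_j\sin\phi}\Big)^2
\]
is a polynomial in $x=4\sin\phi$ of degree less than $4k$. On $[-4,4]$ it lies between $0$ and $1$, and it equals $1$ at $0$. By Bernstein's inequality its integral over $[-4,4]$ is at least $c/k$. The $j$-th factor is at most $1/4$ when $j^2\le k|x|/8$. Normalizing, we obtain a polynomial probability density $\kappa$ on $[-4,4]$ with $\kappa(x)\le Cke^{-c\sqrt{k|x|}}$.

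Consider the Laurent polynomial
\[
S(z)=\int_{v(z)}^4\kappa(x)\,dx,\qquad v(z)=\tfrac12(z+z^{-1})-1-\ell^{-2}.
\]
If $z=e^t$ with $0\le t\le1$, then $0\le S\le1$, and $v\ge t^2/4$ when $t\ge2/\ell$. For large $b$ it follows that $S(z)\le Cz^{-2\ell}$ on $[1,e]$.

If $z=e^{i\theta}$ with $|\theta|\le\pi$, then $-3\le v<0$ and $k|v|\ge cb(1+\ell|\theta|)^2$. Hence $f(\theta)=1-S(e^{i\theta})$ satisfies
\[
|f(\theta)|+|f'(\theta)|/\ell\le Cb\,e^{-c\sqrt b\,(1+\ell|\theta|)},
\]
with $c$ and $C$ independent of $b$. By the Cauchy--Schwarz inequality and Parseval's identity, the moduli of its Fourier coefficients add up to at most
\[
C\sqrt\ell\,\big(\|f\|_2+\|f'\|_2/\ell\big)\le Cb\,e^{-c\sqrt b}\le\tfrac12
\]
once $b$ is large enough.

Now consider real series $H=\sum_{-\infty<j<\ell}a_jz^j$ with norm $\sum|a_j|<\infty$, and let $[\,\cdot\,]_{<\ell}$ discard the powers $z^j$ with $j\ge\ell$. The map $H\mapsto1+[(1-S)H]_{<\ell}$ is a contraction. Its fixed point has norm at most $2$ and satisfies $[SH]_{<\ell}=1$. Thus $\chi_0=SH$ is a polynomial of degree at most $4k+\ell$ and of norm at most $3$, and $z^\ell$ divides $\chi_0-1$. The last claim follows from $|H(z)|\le2z^\ell$ for $z\ge1$.
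\end{proof}

Let $J=[1,e]$, $0<\eta\le1/e$, $\ell\ge\log(1/\eta)$ and $\varrho=\eta^{-1/\ell}\in J$. For a real polynomial $f(w)=\sum_ka_kw^k$ put
\[
\|f\|=\max_J|f|,\qquad\|f\|_*=\max\Big\{\|f\|,\ \sum_k|a_k|\varrho^k\Big\}.
\]
Both norms are submultiplicative. Set $\chi(w)=\chi_0(w/\varrho)$. Treating $w\le\varrho$ and $w\ge\varrho$ separately, one finds
\begin{equation}\label{norms}
\|f\|_*\le\varrho^{-i}\|w^if\|_*\quad(i\ge0),\qquad\|w^i\chi\|_*\le C\varrho^i\quad(0\le i\le\ell).
\end{equation}
Let $\nu=C_0\ell^2$, where the absolute integer $C_0\ge2$ is such that $w^\ell\chi^2$ has degree at most $\nu$. The next lemma is the dual form of the required identity.

\begin{lemma}\label{form}
Let $\eta$ be smaller than a suitable absolute constant. Let $B$ be a symmetric trilinear form on the real polynomials of degree at most $3\nu$ such that
\[
B(f,f,f)\ge0\ \text{ whenever }f\ge0\text{ on }J,\qquad B(w^j,w^j,w^j)\le1\ \text{ for }0\le j\le3\nu .
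\]
Then $B(f,f,f)\le C\|f\|_*^3$ for every $f$ of degree at most $\nu$.
\end{lemma}

\begin{proof}
All polynomials below have degree at most $\nu$, inequalities between them are meant on $J$, and no constant depends on $\eta$. For $0\le j\le2\nu$ put
\[
B_j(f_1,f_2,f_3)=B(w^jf_1,w^jf_2,w^jf_3),\qquad Q_j(f)=B_j(1,f,f).
\]

\emph{Step 1: elementary inequalities.} Adding the values of $B_j$ on the cubes of $v+u$ and $v-u$ gives
\begin{equation}\label{pos}
3B_j(v,u,u)\ge-B_j(v,v,v)\qquad\text{if }|u|\le v .
\end{equation}
In particular $Q_j(u)\ge-\|u\|^2/3$. Define $\cN_j(u)=\{Q_j(u)+\|u\|^2\}^{1/2}$. Then $\|u\|^2\le\frac32\cN_j(u)^2$, $|Q_j(u)|\le\cN_j(u)^2$ and $\cN_j(1)\le\sqrt2$.

If $\bar u=\sum\lambda_iu_i$ is a convex combination with $\cN_j(u_i)\le1$, then
$Q_j(\bar u)=\sum\lambda_iQ_j(u_i)-\sum\lambda_iQ_j(u_i-\bar u)\le3$. By homogeneity, for any number of terms,
\begin{equation}\label{tri}
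\cN_j\Big(\sum_iu_i\Big)\le3\sum_i\cN_j(u_i).
\end{equation}
The identity $4B_j(1,1,u)=Q_j(1+u)-Q_j(1-u)$, used with $\cN_j(u)=1$, now gives $|B_j(1,1,u)|\le C\cN_j(u)$. Expanding the cube of $\|u\|-u\ge0$, we get
\begin{equation}\label{cube}
B_j(u,u,u)\le C\|u\|\,\cN_j(u)^2 .
\end{equation}
Finally, let $f=w^i\phi\ge1$ and $j+i\le2\nu$. Expanding the cube of $f-1$ gives
$3Q_j(f)\le B_{j+i}(\phi,\phi,\phi)+3B_j(1,1,f)$. Together with the preceding bounds and $\|f\|\ge1$, this yields
\begin{equation}\label{shift}
\cN_j(f)\le C\big\{\|\phi\|^{1/2}\cN_{j+i}(\phi)+\|f\|\big\}.
\end{equation}
Let $\Phi_j=\sup\{\cN_j(f):\|f\|_*\le1\}$. By \eqref{cube}, it suffices to show that $\Phi_0\le C$.

\emph{Step 2: a rough bound.} Write $x=B_j(1,1,w)$ and $y=B_j(1,w,w)$. The cubes of $w-1$, $e-w$ and $1+w$ give
\[
y\le x+1/3,\qquad ex\le y+e^2/3,\qquad x+y\ge-2/3 .
\]
Hence $|x|,|y|\le C$.

Let $\delta=1/\nu$ and $j<2\nu$. Consider $h=a+u$, where $a$ is a constant, $u=wh_1$, $|a|\le1$ and $\|h\|\le2$. From
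\[
Q_j(a+u)+Q_j(\sqrt\delta\,u-a/\sqrt\delta)=(1+\delta)Q_j(u)+(1+1/\delta)Q_j(a)
\]
we get $Q_j(h)\le(1+\delta)Q_j(u)+C\nu$. The polynomial $v=(1+\delta)w-1$ satisfies $v\ge\delta\ge\delta|u|/3$, and $B_j(v,v,v)\le C$ by the bounds on $x$ and $y$. So \eqref{pos} gives
\[
(1+\delta)Q_{j+1}(h_1)-Q_j(u)=B_j(v,u,u)\ge-C\nu^2 .
\]
Therefore $Q_j(h)\le(1+\delta)^2Q_{j+1}(h_1)+C\nu^2$.

If $f=\sum_ka_kw^k$ has $\|f\|_*\le1$, every tail $w^{-i}(f-\sum_{k<i}a_kw^k)$ has norm $\|\cdot\|$ at most $2$. Applying the last inequality to $\nu$ successive tails, we obtain
\begin{equation}\label{rough}
\Phi_j\le C\nu^{3/2}\qquad(0\le j\le\nu).
\end{equation}

\emph{Step 3: multiples of $w^\ell$.} The polynomial $\omega=\eta w^\ell\chi^2+(1-\chi)^2$ is divisible by $w^\ell$. By \eqref{norms} and $\chi^2+(1-\chi)^2\ge1/2$,
\[
\|\omega\|_*\le C,\qquad2\omega\ge\min(\eta w^\ell,1)\ge\eta .
\]
Let $w^\ell$ divide $u$, with $\|u\|_*\le1$. By \eqref{norms}, $|u|\le\min(\eta w^\ell,1)$. Hence $f_\pm=(4\omega\pm u)/\eta\ge1$. Moreover $\|f_\pm\|\le C/\eta$, and $f_\pm=w^\ell\phi_\pm$ with $\|\phi_\pm\|_*\le C$. Since $u=\eta(f_+-f_-)/2$, inequalities \eqref{shift} and \eqref{tri} give, for $j\le\nu$,
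\begin{equation}\label{far}
\cN_j(u)\le C(\eta\Phi_{j+\ell}+1)\|u\|_*\qquad\text{whenever }w^\ell\text{ divides }u .
\end{equation}

\emph{Step 4: contraction.} Let $j+2\ell\le\nu$ and $\Phi^*=\max_{0\le k\le2\ell}\Phi_{j+k}$. For $0\le i<\ell$, write
\[
2w^i\chi^2+2(1-\chi)^2=w^i\phi .
\]
This polynomial lies between $1$ and $C\varrho^i$. Also $\|\phi\|_*\le C$, and $w^\ell$ divides $\phi-2$, because $w^{2\ell}$ divides $(1-\chi)^2$. Thus \eqref{far} gives $\cN_{j+i}(\phi)\le C(\eta\Phi^*+1)$. Applying \eqref{shift}, and then \eqref{far} to $(1-\chi)^2$, we find
\[
\cN_j(w^i\chi^2)\le C(\eta\Phi^*+\varrho^i).
\]
Any $f=\sum_ka_kw^k$ with $\|f\|_*\le1$ can be written as $\sum_{i<\ell}a_iw^i\chi^2+u$, where $w^\ell$ divides $u$ and $\|u\|_*\le C$. By \eqref{tri} and \eqref{far},
\[
\Phi_j\le C(\eta\Phi^*+1)\le\tfrac12\Phi^*+C
\]
when $\eta$ is small enough. As $\nu\ge2\ell^2$, this can be iterated $\ell$ times from $j=0$. By \eqref{rough}, $\Phi_0\le C+C2^{-\ell}\nu^{3/2}\le C$.
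\end{proof}

\begin{lemma}\label{identity}
For all large $\ell$ there are numbers $\lambda_j\ge0$ with $\sum_j\lambda_j\le C$, and finitely many polynomials $f_0,f_1,\dots$ which are non-negative on $J$, such that
\begin{equation}\label{three}
\sum_{j=0}^{3\nu}\lambda_j(xyz)^j=\sum_if_i(x)f_i(y)f_i(z).
\end{equation}
Moreover, $1\le f_0\le C$ on $J$ and $\frac{d^2}{ds^2}\log f_0(e^{s/\ell})\ge1/10$ for $0\le s\le1/2$.
\end{lemma}

\begin{proof}
Take $f_0=1+w^\ell\chi^2$. For complex $|s|\le1$, Lemma \ref{cutoff} gives $|\chi(e^{s/\ell})-1|\le C\eta$, so that $f_0(e^{s/\ell})=1+e^s+O(\eta)$. The second derivative of $\log(1+e^s)$ exceeds $1/5$ on $[0,1/2]$. By Cauchy's estimates, we may fix an absolute $\eta$ for which both the convexity claim and Lemma \ref{form} hold. Then $\|f_0\|_*\le C$.

Let $\mathcal K$ be the convex cone generated by the products $f(x)f(y)f(z)$, where $f\ge0$ on $J$ and $f$ has degree at most $3\nu$. It is closed: the generators with $\int_Jf=1$ form a compact subset of a hyperplane which misses the origin. For $\Lambda>0$, consider the compact convex set
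\[
\Big\{\sum_{j=0}^{3\nu}\lambda_j(xyz)^j-f_0(x)f_0(y)f_0(z):\ \lambda_j\ge0,\ \sum_j\lambda_j=\Lambda\Big\}.
\]
If it misses $\mathcal K$, separation provides a symmetric trilinear form $B$ which is non-negative on $\mathcal K$ and satisfies $0\le\Lambda B(w^j,w^j,w^j)<B(f_0,f_0,f_0)$ for all $j$. Rescale $B$ so that $B(f_0,f_0,f_0)=\Lambda$. Then Lemma \ref{form} gives $\Lambda\le C$. For a larger absolute $\Lambda$ the two sets therefore meet, which is \eqref{three}.
\end{proof}

\begin{proposition}\label{low3}
For every large $N$ there are finite mixtures $\mathcal M_0=\sum_j\beta_j\Pi_{\mu_j}^{\otimes3}$, with $\mu_j\le M$, and $\mathcal M_1=\sum_i\gamma_iG_i^{\otimes3}$, with $G_i$ count distributions, such that
\[
d_{TV}(\mathcal M_0,\mathcal M_1)\le\frac{3M^{N+1}}{(N+1)!},\qquad\gamma_0\ge c,\qquad d(G_0)\ge\frac cN .
\]
Consequently, $\eps^*_{n,3}\ge c\log\log n/\log n$ for large $n$.
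\end{proposition}

\begin{proof}
Choose the largest $\ell$ with $3\nu\le N$, so that $\ell^2\asymp N$. Put $\mu_j=Me^{j/N-1}\le M$ for $0\le j\le3\nu$. Let $G_i$ be the distribution on $\{0,\dots,N\}$ defined by
\[
a_i\,G_i(\{k\})=f_i(e^{k/N})\,\mu_0^k/k!,
\]
where $a_i$ is the normalizing constant and indices with $a_i=0$ are discarded. Evaluate \eqref{three} at $(e^{k_1/N},e^{k_2/N},e^{k_3/N})$ and multiply by $\mu_0^{k_1+k_2+k_3}/(k_1!\,k_2!\,k_3!)$. This gives
\[
\sum_j\lambda_je^{3\mu_j}\,\Pi_{\mu_j}^{\otimes3}=\sum_ia_i^3\,G_i^{\otimes3}\qquad\text{on }\{0,\dots,N\}^3 .
\]
Take $\beta_j\propto\lambda_je^{3\mu_j}$ and $\gamma_i\propto a_i^3$. Then $\mathcal M_1$ is $\mathcal M_0$ conditioned on this cube. The total variation bound follows from $\Pi_\mu(X>N)\le\mu^{N+1}/(N+1)!$. Since $a_0\ge1$ and $\sum_ia_i^3\le C$, we have $\gamma_0\ge c$. For $G_0$, Lemma \ref{identity} gives $p_1\ge c$ and
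\[
\log\frac{2p_0p_2}{p_1^2}=\log\frac{f_0(1)f_0(e^{2/N})}{f_0(e^{1/N})^2}\ge\frac{\ell^2}{10N^2}\ge\frac cN .
\]
Hence $d(G_0)\ge c/N$ by \eqref{gamma}.

Finally, let $N=\lceil2\log n/\log\log n\rceil$, so that $d_{TV}(\mathcal M_0^{\otimes n},\mathcal M_1^{\otimes n})\to0$. The first prior is supported on $H_0$. Under the second, with probability tending to $1$, at least $\gamma_0n/2$ samples have distribution $G_0$, and then $\bar d\ge c/N$. For $\eps=c/N$, the maximal errors of any test thus add up to at least $1-o(1)$.
\end{proof}

Theorem \ref{main} is now proved. By de Finetti's theorem, the two bounds for triplicates can also be stated in terms of exchangeable sequences.

\begin{corollary}
Consider the infinite exchangeable sequences of counts whose first three coordinates are within total variation distance $\delta$ of a mixture of the laws $\Pi_\mu^{\otimes3}$, $\mu\le M$. Let $P$ denote the directing random distribution. As $\delta\to0$, the supremum of $\E[d(P)]$ over these sequences has exact order
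\[
\frac{\log\log(1/\delta)}{\log(1/\delta)}.
\]
\end{corollary}

\begin{proof}
By \eqref{kernel} and Proposition \ref{char}, $\E[d(P)]\le C(15+2\delta N^{4N})/N$. Choose the largest $N$ with $\delta N^{4N}\le1$. For the lower bound, use Proposition \ref{low3} with $N=\lceil2\log(1/\delta)/\log\log(1/\delta)\rceil$.
\end{proof}

\section{Discussion}

When nothing is known about the deviations from Poissonity, the number of replicates decides what can be learned. With two, cancellation between samples can be perfect, even inside the class $\Delta$. With four, the statistic $Z_n$ is simple and, under the conditions of Corollary \ref{normal}, has a normal null limit and detects deviations down to the minimax scale. With three, the non-negativity of the probabilities prevents perfect cancellation, but the test can exploit it only over the range of counts that are likely to be observed. Indeed, $\log n/\log\log n$ is the order of the largest of $n$ Poisson counts with a fixed mean, and the separation rate is its reciprocal. A fourth replicate thus reduces the worst-case number of samples from $\exp\{\Theta(\eps^{-1}\log\eps^{-1})\}$ to $\Theta(\eps^{-4})$.

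The constants have not been optimized, and the test of Proposition \ref{up3} is meant to establish the rate, not for routine use. The dependence of the rates on a growing bound $M$, and the exact rate for triplicates when the alternatives are restricted to $\Delta$, are not determined here.

\end{document}
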